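# On the Minimum Settling Time of Decentralized Deadbeat Flow Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Athuraliya, Lapsley and Low proposed to speed up optimization flow control under feedback delay by letting each link average its past prices so that the linearized network is deadbeat. In this paper we ask how soon any such scheme can settle. Suppose each of $L$ bottleneck links carries a single-link source, and the links can be ordered so that consecutive ones share a source that uses no earlier link. We prove that, for generic source sensitivities, no smooth time-invariant laws in which each link sees only its own load can settle exactly in fewer than $L$ periods plus the sum of the delays along this chain. This holds for any memory and any tuning, and even when every two links share a source. In the linearized network, price averaging with one round trip of memory attains the bound when the chain delays all equal the maximum delay and that delay is odd. We also show that deadbeat control is compatible with global convergence to a nondegenerate optimum, and we extend the lower bound to decentralized control of square linear plants with generic feedthrough.**

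*Keywords*— **Optimization flow control, pricing, feedback delay, deadbeat control, decentralized control, settling time**

## I. INTRODUCTION

In optimization flow control [2], [3] links adjust prices according to their loads and sources adjust rates according to the prices on their paths. Feedback delay makes this iteration slow. Athuraliya, Lapsley and Low [1] proposed that each link average its own past prices, with weights that put every pole of the linearized network at the origin. Such a *deadbeat* network reaches a new optimum after finitely many periods. The purpose of this paper is to find out how many periods are needed.

One might expect the time for news to cross the network, which suffices when links can exchange measurements. Our main result is that time-invariant links that see only their own loads can be far slower. If every link has a single-link source and a chain of sources passes through all the links, then for generic parameters the settling time is at least the delay along the *whole chain*. The slowest such chain counts, and shortcuts do not help. When the delays are equal, the averaging law of [1] matches the bound, exactly or within one period per link according to parity. No additional memory or smooth nonlinearity can then improve on it by more than that.

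Much of the later literature on flow control with delay concerns stability, e.g., [4], [5], [6]. Pole placement at a single congested node goes back to [7]. Minimum-time deadbeat control by a central controller is classical [8]. For decentralized controllers it is known when poles can be assigned [9], [10], and there are bounds on the controller orders that suffice [11], [12]. These results do not bound the settling time from below, since a controller of high order may have many short Jordan blocks.

The closest lower bounds that we know of concern consensus. They assume that nodes keep a single number [13], or that all nodes use one filter designed for an interval of eigenvalues [14], [15]. With time-varying weights, exact consensus can take longer than the diameter but never needs more than twice the radius [16]. Our bound allows a different law of unlimited order at every link, tuned to the exact network.

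The rest of the paper is organized as follows. Section II describes the model. Section III gives the lower bound, the controllers that match it, and a deadbeat law that converges globally. Section IV treats general plants, and Section V discusses limitations. Proofs are in the Appendix.

## II. OPTIMIZATION MODEL AND LOCAL LAWS

Link $l$ has capacity $c_l$ and is used by a set $S(l)$ of sources. Source $s$ uses a set $L(s)$ of links. Its utility $U_s$ is increasing and twice continuously differentiable, with $U_s''<0$, on a compact interval $I_s$. We assume $\sum_{s\in S(l)}\min I_s<c_l$. The primal and dual problems are

$$\textbf{P:}\quad \max_{x_s\in I_s}\ \sum_s U_s(x_s)\quad\text{subject to}\quad \sum_{s\in S(l)}x_s\le c_l\ \text{ for all } l,$$

$$\textbf{D:}\quad \min_{p\ge0}\ D(p)=\sum_s\max_{x\in I_s}\Big(U_s(x)-x\sum_{l\in L(s)}p_l\Big)+\sum_l p_lc_l .$$

Throughout, the optimum $(x^*,p^*)$ is assumed *nondegenerate*: each $x_s^*$ is interior to $I_s$, each link has either a positive price or spare capacity, and the rows of the routing matrix at links with positive price are linearly independent. These bottleneck links are numbered $1,\dots,L$. The other links keep price zero and are deleted from all routes, except in Section III-E.

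Let $x_s(q)$ maximize $U_s(x)-qx$ over $I_s$. Let the integers $\tau_{ls},\tau_{sl}\ge0$ be the delays from link $l$ to source $s$ and back. The source rates and excess loads are

$$x_s(t)=x_s\Big(\sum_{l\in L(s)}p_l(t-\tau_{ls})\Big),\qquad e_l(t)=\sum_{s\in S(l)}x_s(t-\tau_{sl})+u_l(t)-c_l .$$

Here $u_l$ is a change in background load, which link $l$ sees only through $e_l$. As in [1], $\bar d$ is the largest value of $\tau_{l's}+\tau_{sl}$ with $l,l'\in L(s)$.

A *local law* gives each link a state of any finite dimension, with

$$\xi_l(t+1)=F_l(\xi_l(t),e_l(t)),\qquad p_l(t)=G_l(\xi_l(t)).$$

The maps $F_l,G_l$ are differentiable at an equilibrium where $e_l=0$ and $p_l=p_l^*$. We also admit strictly causal linear time-invariant filters with infinite memory. The law may be designed with complete knowledge of the network. The law of [1] is a special case.

**A1: Price averaging**

$$p_l(t+1)=\sum_{\tau\ge0}\mu_l(\tau)p_l(t-\tau)+\gamma_le_l(t),\qquad \sum_\tau\mu_l(\tau)=1 .$$

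Its *memory* is the largest $\tau$ for which some $\mu_l(\tau)\neq0$.

Start in equilibrium and switch on a small constant load $u$ at time $0$. Let $p^*(u)$ be the new optimal price. A law *settles in time $T$* if

$$p(t)=p^*(u)+o(|u|)\quad\text{as }u\to0,\text{ for each }t\ge T .$$

This includes every law that reaches $p^*(u)$ exactly by time $T$ and stays there. Let $T^*$ be the least settling time over all local laws.

## III. SETTLING TIME

### A. Linearized system

Let $w$ denote a delay of one period, and let $\beta_s=-1/U_s''(x_s^*)>0$ be the *sensitivity* of source $s$. Define the polynomial matrix $A(w)$ by

$$A_{ll'}(w)=\sum_{s\in S(l)\cap S(l')}\beta_s\,w^{\tau_{l's}+\tau_{sl}} .$$

By nondegeneracy $A(1)$ is symmetric positive definite, and $p^*(u)=p^*+A(1)^{-1}u+o(|u|)$. With $\tilde p=p-p^*$ the linearized network is

$$e=u-A(w)\tilde p,\qquad \tilde p=C(w)e . \tag{1}$$

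Here $C=\mathrm{diag}(C_l)$, and each $C_l$ is a power series with $C_l(0)=0$. Hence $\tilde p=Q(w)u$, where $Q=(I+CA)^{-1}C$ is the *response* of the law.

*Lemma 1:* (a) A matrix $Q$ is the response of a local law that settles in time $T$ if and only if it is a real polynomial matrix of degree at most $T$ and

$$Q(0)=0,\qquad Q(1)A(1)=I,\qquad \operatorname{adj}Q-(\det Q)A\ \text{ is diagonal}. \tag{2}$$

(b) In that case $C_l=a_l/b_l$ for coprime polynomials with $a_l(0)=0$. With $a=\mathrm{diag}(a_l)$ and $b=\mathrm{diag}(b_l)$, the characteristic polynomial $\chi=\det(b+aA)$ is a nonzero constant. ■

For comparison, suppose links could broadcast their loads and prices to one another within $\tau$ periods. Each could then recover $u$ from (1), and the network would settle in time $\tau+1$.

### B. Lower bound

Fix any numbering of the links. We say that source $s_k$ *joins* link $k$ to link $k+1$ if

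$$\{k,k+1\}\subseteq L(s_k)\subseteq\{k,k+1,\dots,L\},$$

and we call $d_k=\tau_{k+1,s_k}+\tau_{s_k,k}$ its delay. A *chain* is a choice of such a source for every $k<L$.

For example, a line of links has a chain if at each link but the last some source enters and continues to the next link. A network also has a chain if its two-link routes contain a Hamiltonian path through the links. There may be any number of other sources.

A statement holds for *generic* $\beta$ if, with routes and delays fixed, it holds for all $\beta=(\beta_s)>0$ outside the zero set of a nonzero polynomial.

*Theorem 1:* Suppose every link has a single-link source and the network has a chain. Then for generic $\beta$

$$T^*\ \ge\ L+\sum_{k=1}^{L-1}d_k . \tag{3}$$

More generally, if joining sources are given only for $k$ in a set $E\subseteq\{1,\dots,L-1\}$, then for generic $\beta$

$$(L-|E|)\,T^*\ \ge\ L+\sum_{k\in E}d_k . \tag{4}$$

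■

Consider a line with a source on every interval of links and all delays $\tau_{l's}+\tau_{sl}$ equal to $d$. Every price affects every link within $d$ periods. Nevertheless, for generic $\beta$, the network needs $L(d+1)-d$ periods to settle. The rates cannot settle before the prices, since each price determines the rate of a single-link source.

Nor can a shorter settling time be approached with bounded overshoot. Let $Y(t)$ be the step response of (1), so that $\tilde p(t)=Y(t)u$.

*Corollary 1:* For every $T<T^*$ and every $B$ there is an $\varepsilon>0$ such that no local law has both $\|Y(t)\|\le B$ for $t<T$ and $\|Y(t)-A(1)^{-1}\|\le\varepsilon$ for all $t\ge T$. ■

### C. Deadbeat controller

We next show that A1 can match (3). No genericity is needed for the upper bound.

*Theorem 2:* Let $r_l,r_l'$ be nonnegative integers such that $r_l+r_l'$ is even for all $l$, and $r_l+r'_{l'}>\deg A_{ll'}$ for $l\ne l'$. Then there are real weights and gains with which A1 settles in time

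$$1+\sum_l(r_l+r_l')-\min_l r_l-\min_l r_l' .$$

In particular, let $\bar n$ be the least even integer greater than $\bar d$. On every network A1 can be made to settle in time $1+(L-1)\bar n$ with memory at most $\bar n-1$. ■

*Corollary 2:* Suppose every link has a single-link source and $\beta$ is generic.

(a) If there is a chain with all $d_k=\bar d$, and $\bar d$ is odd, then

$$T^*=L(\bar d+1)-\bar d,$$

and A1 attains this with memory at most $\bar d$. For even $\bar d$, $T^*$ is at least this value and exceeds it by at most $L-1$.

(b) Suppose all routes have at most two links and every two links share a source. The delays are arbitrary. Let $H$ be the maximum of $L+\sum_k\deg A_{l_kl_{k+1}}$ over all orderings $l_1,\dots,l_L$ of the links. Then $H\le T^*<2H+L$. ■

Parity does matter. Take two links with one shared source and one source on each, and let $A(w)=w^d\bar A$. With memory at most $d$, the diagonal entries $f_1,f_2$ of $w(C^{-1}+A)$ have degree at most $d+1$ and satisfy $f_l(1)=\bar A_{ll}$. All poles are at the origin exactly when

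$$f_1f_2=\det\bar A+\bar A_{12}^2\,w^{2d+2}.$$

The right side is a product of $d+1$ distinct irreducible real quadratics. So there is no solution for even $d$, and there are $\binom{d+1}{(d+1)/2}$ solutions for odd $d$. Theorem 1 of [1], which was announced without proof and asserts a unique deadbeat controller with memory $\bar d$, therefore does not hold as stated.

### D. Trees

Theorem 1 needs some condition on the routes, as the next result shows.

*Theorem 3:* Suppose all routes have at most two links, and the graph that connects links sharing a source is a rooted tree of height $h$. Then A1 can be made to settle in time $1+2h(\bar d+1)$. ■

For instance, take a star with a single-link source at each link and all delays $\tau_{l's}+\tau_{sl}$ equal to $d$. It settles in time $2d+3$ whatever its size. Now connect its leaves in a path by additional two-link sources with the same delays. For generic $\beta$, however small the new sensitivities are, $T^*$ jumps to at least $L(d+1)-d$.

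### E. Global convergence

The simulations in [1] suggest that deadbeat control may cost global stability. The two can be had together if each link filters its excess load. Here we restore the links with spare capacity and set $u=0$.

**A2: Filtered gradient projection**

$$v_l=h_l(w)e_l,\qquad p_l(t+1)=[p_l(t)+\gamma v_l(t)]^+ .$$

*Theorem 4:* Under the assumptions of Section II, for every sufficiently small $\gamma>0$ there are stable real rational filters $h_l$ such that A2 has a finite settling time and $p(t)\to p^*$ from every initial state. The convergence is faster than any geometric rate. If the utilities are quadratic, then $p(t)=p^*$ for all large $t$. ■

## IV. GENERAL DECENTRALIZED SYSTEMS

The obstruction is not special to flow control. Replace $A(w)$ in (1) by an $mL\times mL$ plant $P(w)=P_0(w)+\Theta$, where $\Theta$ is a constant feedthrough matrix. Let $P_0$ be any real rational matrix with no pole at $w=0$ or $w=1$. Let $n$ be the number of its finite poles in $w$, counted with McMillan multiplicity. These are the nonzero poles in $z=1/w$.

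There are $L$ stations with $m$ inputs and $m$ outputs each. Thus $C$ is block diagonal, with real rational $m\times m$ blocks that vanish at $w=0$. We call $C$ a *deadbeat servo* if all closed-loop poles are at $z=0$ and $P(1)Q(1)=I$. Its settling time is $T=\deg Q$.

*Theorem 5:* For every such $P_0$ and almost every $\Theta$, every deadbeat servo, of any order, has

$$T\ \ge\ L+\frac{2n}{m}.$$

■

For $L=1$ this is the familiar time of about $n/m$ periods to observe the state and $n/m$ to steer it. The theorem says that adding stations, each with its own time-invariant controller, does not reduce the term $2n/m$.

## V. CONCLUSION

We have shown that, in generic networks with single-link sources and a chain, local time-invariant laws cannot settle before a signal could travel the entire chain. With equal delays, price averaging is optimal up to parity. To be much faster, a scheme must leave this class, for example by exchanging messages between links.

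The results have several limitations. The bounds concern exact settling, and Corollary 1 gives no estimate of $\varepsilon$. Sources are memoryless and receive exact prices, so marking noise is not modeled. The weights in Theorem 2 depend on the whole network and may be negative or large. The law in Theorem 4 is not claimed to settle in minimum time. The exact value of $T^*$ for general routes and delays remains open.

## APPENDIX: PROOFS

### A. Proof of Lemma 1 and Corollary 1

The step response $Y(t)$ is the sum of the coefficients of $Q$ up to $w^t$. So a law settles in time $T$ exactly when $Q$ is a polynomial of degree at most $T$ with $Q(1)=A(1)^{-1}$. Every response satisfies $Q(0)=0$ and

$$\operatorname{adj}Q-(\det Q)A=\frac{\operatorname{adj}C}{\det(I+CA)}, \tag{5}$$

which is diagonal.

Conversely, given (2), the rational matrix $K=Q^{-1}-A$ is diagonal and $QK=I-QA$. Hence $C_l=1/K_{ll}=Q_{ll}/(1-(QA)_{ll})$ is a rational power series that vanishes at $0$, and this law has response $Q$. This proves (a).

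For (b), $C=Q(I-AQ)^{-1}$ is rational. Put $X=b+aA$. Then $X^{-1}a=Q$ and $X^{-1}b=I-QA$ are polynomial. By coprimeness $ay+by'=I$ for diagonal polynomial matrices $y,y'$. So $X^{-1}$ is polynomial, and $\det X$ is a nonzero constant.

If Corollary 1 failed, we could take laws with $\varepsilon\to0$ and a subsequence along which each $Y(t)$ converges. Their responses would converge coefficientwise to a polynomial $Q$ of degree at most $T$ with $Q(0)=0$ and $Q(1)=A(1)^{-1}$. By (5) the limit satisfies (2). This contradicts $T<T^*$. ■

### B. Proof of Theorem 1

We differentiate a deadbeat law with respect to the sensitivities and estimate the degree of a Jacobian in two ways. The use of logarithmic derivatives is in the spirit of the Mason–Stothers theorem [17] and of degree bounds for rational curves through a general point [18]. Nested minors are familiar as coordinates in total positivity [19].

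*Step 1: reduction.* By Lemma 1 and the Tarski–Seidenberg theorem, the set of $\beta$ that violate (4) is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [20]. Points whose coordinates are algebraically independent over $\mathbb Q$ are dense, so it suffices to prove (4) for these. Fix such a $\beta$ and a law that settles in time $T$.

*Step 2: derivations.* In characteristic zero a derivation of a field extends to any larger field [17, Ch. VIII]. So each $\partial/\partial\beta_s$ extends from $\mathbb Q(\beta)$ to a derivation of $\mathbb R$. Extend it to $\mathbb R(w)$ by $\partial w=0$.

Such a derivation acts on polynomials coefficientwise. It therefore does not raise degrees, it preserves divisibility by $w$, and it commutes with evaluation at $w=1$ on functions regular there. Define the degree of a rational function as that of its numerator minus that of its denominator. Then

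$$\deg(\partial f/f)\le0\quad\text{for all nonzero }f\in\mathbb R(w). \tag{6}$$

We use $L+|E|$ derivations: $\partial_1,\dots,\partial_L$, belonging to one single-link source at each link, and those belonging to $s_k$, $k\in E$.

*Step 3: the Jacobian of the law.* Let $Z=Q^{-1}=a^{-1}b+A$. Its off-diagonal entries are those of $A$, and $Z(1)=A(1)$. Put

$$J=\det(\partial_jZ_{ll})_{j,l=1}^L .$$

Since $\partial_jA_{ll}(1)=\delta_{jl}$ we have $J(1)=1$. Moreover

$$a_l^2\,\partial_jZ_{ll}=a_l\,\partial_jb_l-b_l\,\partial_ja_l+a_l^2\,\partial_jA_{ll}$$

is a polynomial divisible by $w$. By Lemma 1(b), $\det Z=\chi/\prod_la_l$ with $\chi$ constant. Hence

$$J/(\det Z)^2\ \text{ is a nonzero polynomial divisible by } w^L. \tag{7}$$

*Step 4: two sequences of minors.* Let $\Delta_k$ be the leading $k\times k$ principal minor of $Z$, with $\Delta_0=1$. For $k\in E$ let $\Gamma_k$ be the minor with rows $\{i\in E:i\le k\}$ and columns $\{i+1:i\in E,\ i\le k\}$. Write $\Gamma_k^-$ for the preceding minor in this sequence, or $1$ for the first. Write $\Gamma$ for the last, or $1$ if $E$ is empty.

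Regard these minors as integer polynomials in $w$, the diagonal entries $Z_{ll}$, and the sensitivities of sources that use at least two links. Among these quantities our derivations annihilate all but

$$Z_{11},\ \beta_{s_1},\ Z_{22},\ \beta_{s_2},\ \dots,\ Z_{LL}.$$

List the minors in the matching order

$$\Delta_1,\ \Gamma_1,\ \Delta_2,\ \Gamma_2,\ \dots,\ \Delta_L,$$

omitting $\beta_{s_k}$ and $\Gamma_k$ when $k\notin E$.

The variable $\beta_{s_k}$ occurs only in off-diagonal entries whose row and column are both at least $k$. So it does not occur in $\Delta_k$ or any earlier minor. In $\Gamma_k$ it occurs only in the corner entry $(k,k+1)$, with coefficient $w^{d_k}$. Likewise $Z_{kk}$ does not occur before $\Delta_k$. The Jacobian matrix of the minors with respect to these variables is therefore triangular, with diagonal entries $\Delta_{k-1}$ and $w^{d_k}\Gamma_k^-$.

No minor vanishes. Indeed $\Delta_k(1)>0$. Also $\Gamma_k(1)$ is a polynomial in the numbers $A_{ll}(1)$ and the multi-link sensitivities, which are algebraically independent. This polynomial is nonzero by induction, because its derivative in $\beta_{s_k}$ is the polynomial for $\Gamma_k^-(1)$.

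*Step 5: comparing degrees.* Let $\Omega=\det(\partial f/f)$, where $\partial$ runs over our derivations and $f$ over our minors. By (6), $\deg\Omega\le0$.

Apply the derivations to the variables of Step 4. The resulting matrix is block triangular, with diagonal blocks $(\partial_jZ_{ll})$ and $I$, so its determinant is $\pm J$. By the chain rule,

$$\Omega=\pm J\prod_{k=1}^L\frac{\Delta_{k-1}}{\Delta_k}\prod_{k\in E}\frac{w^{d_k}\Gamma_k^-}{\Gamma_k}=\pm\frac{J\,w^{\sum_{k\in E}d_k}}{\Gamma\det Z}.$$

By Jacobi's complementary minor identity, $\Gamma=\pm R\det Z$, where $R$ is a minor of $Q$ of order $L-|E|$. Thus

$$\Omega R=\pm\,w^{\sum_{k\in E}d_k}\,J/(\det Z)^2 .$$

The left side has degree at most $(L-|E|)T$. By (7) the right side has degree at least $L+\sum_{k\in E}d_k$. This proves (4), and (3) is the case $|E|=L-1$. ■

### C. Proof of Theorem 2

We first record how to recover weights. Suppose $N(w)$ is a real polynomial matrix with

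$$N_{ll'}=wA_{ll'}\ \ (l\ne l'),\qquad N(1)=A(1),\qquad \det N\ \text{constant}. \tag{8}$$

Then $N(0)$ is diagonal and nonsingular. Define

$$\gamma_l=1/N_{ll}(0),\qquad 1-\sum_\tau\mu_l(\tau)w^{\tau+1}=\gamma_l\,(N_{ll}-wA_{ll}). \tag{9}$$

Setting $w=1$ shows that the weights sum to one. This instance of A1 has the polynomial response $Q=wN^{-1}$, so it settles in time $1+\deg\operatorname{adj}N$.

We find $N$ by topological degree. This method was used for complex inverse eigenvalue problems in [21], [22]. The sign count for real polynomial multiplication appears in proofs of the fundamental theorem of algebra [23].

Let $n_l=r_l+r'_l$ and $n=\sum_ln_l$. For real polynomials $g_l$ of degree less than $n_l$, and $\lambda\in[0,1]$, let $N_\lambda$ have diagonal entries $A_{ll}(1)+(1-w)g_l$ and off-diagonal entries $\lambda wA_{ll'}$. The matrix $N_\lambda(1)$ is positive definite and does not depend on $g$. Entry $(l,l')$ of $N_\lambda$ has degree at most $r_l+r'_{l'}$. Hence

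$$\Phi_\lambda(g)=\det N_\lambda/\det N_\lambda(1)$$

maps $\mathbb R^n$ into the $n$-dimensional affine space of polynomials of degree at most $n$ that equal $1$ at $w=1$.

This homotopy is proper. Suppose instead that $\|g\|\to\infty$ along a sequence on which $\Phi_\lambda(g)$ is bounded. Pass to a subsequence on which $\lambda$ converges and each $g_l$ either converges or has $\|g_l\|\to\infty$ with $g_l/\|g_l\|\to\hat g_l\neq0$. Divide each row of the second kind by $\|g_l\|$. The determinant then tends to zero. But its limit is the product of the polynomials $(1-w)\hat g_l$ and the principal minor on the remaining indices, which is positive at $w=1$. This is a contradiction. Hence $\Phi_1$ and $\Phi_0$ have the same Brouwer degree.

Now $\Phi_0(g)=\prod_l\big(1+(1-w)g_l/A_{ll}(1)\big)$. Substitute $1-w=1/y$ and multiply the $l$th factor by $y^{n_l}$. Up to affine changes of coordinates, $\Phi_0$ becomes multiplication of real monic polynomials $f_l(y)$ of degrees $n_l$.

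For two factors the Jacobian matrix of multiplication is the Sylvester matrix. By induction the Jacobian determinant is $\prod_{l<l'}\mathrm{Res}(f_l,f_{l'})$, up to a sign that depends only on the degrees.

Take as target a product of $n/2$ distinct monic irreducible quadratics. It has preimages because each $n_l$ is even. At a preimage, $\mathrm{Res}(f_l,f_{l'})$ is the product of $|f_{l'}(\alpha)|^2>0$ over the conjugate pairs of roots $\alpha,\bar\alpha$ of $f_l$. So the target is a regular value, all its preimages have the same sign, and the degree is nonzero.

Thus $\Phi_1$ is onto, and a preimage of the constant $1$ gives (8). The cofactor of entry $(l,l')$ has degree at most $n-r_l-r'_{l'}$, which gives the settling time. For the last assertion take $r_l=\bar n$ and $r'_l=0$, and read the memory from (9). ■

### D. Proof of Corollary 2

Part (a) follows from (3) and Theorem 2. In (b) every ordering of the links has a chain with $d_k=\deg A_{l_kl_{k+1}}$, so $T^*\ge H$.

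For the upper bound let $\omega_{ll}=0$ and $\omega_{ll'}=1+\deg A_{ll'}$ for $l\ne l'$. Let $W$ be the maximum of $\sum_l\omega_{l\sigma(l)}$ over permutations $\sigma$. Egerváry's theorem [24, Ch. 17] gives nonnegative integers with $r_l+r'_{l'}\ge\omega_{ll'}$ and $\sum_l(r_l+r_l')=W$. Increase $r_l$ by one where parity requires it. Theorem 2 then gives $T^*\le1+W+L$.

Delete the lightest arc from each cycle of an optimal $\sigma$. This loses at most half the weight, and the remaining paths can be concatenated into an ordering of the links. Hence $W/2\le H-1$, and $T^*<2H+L$. ■

### E. Proof of Theorem 3

Working from the leaves to the root, let

$$\sigma_l=A_{ll}(1)-\sum_{j\text{ child of }l}A_{lj}(1)^2/\sigma_j .$$

These are pivots of Gaussian elimination in $A(1)$, so they are positive. Put $\Sigma=\mathrm{diag}(\sigma_l)$. Let $V$ contain the (parent, child) entries of $wA$, and $V'$ the (child, parent) entries. Define

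$$N=(I+V\Sigma^{-1})\,\Sigma\,(I+\Sigma^{-1}V').$$

Each child has one parent, so $V\Sigma^{-1}V'$ is diagonal. Both $V\Sigma^{-1}$ and $\Sigma^{-1}V'$ have vanishing $(h+1)$st power. Hence $N$ satisfies (8), and $\deg N^{-1}\le2h(\bar d+1)$. ■

### F. Proof of Theorem 4

Step 1 adapts the descent argument of [2]. Step 2 closes the loops one at a time, as in [25].

*Step 1: filters near the identity converge globally.* Suppose the filters are stable and rational, with impulse responses satisfying

$$|h_{l,0}-1|+\sum_{\tau\ge1}(\tau+1)|h_{l,\tau}|\le\tfrac12 . \tag{10}$$

Then $\eta_l=h_l(1)\in[\frac12,\frac32]$. The demand functions $x_s(\cdot)$ are bounded and Lipschitz, and so is $g=\nabla D$. Put $\delta(t)=p(t+1)-p(t)$, with the initial prices extended constantly into the past. There is a constant $\Lambda$, which we take to be a Lipschitz constant of $g$ as well, such that

$$|e_l(t-\tau)+g_l(p(t))|\le\Lambda\sum_{j=1}^{\tau+\bar d}|\delta(t-j)|\qquad(0\le\tau\le t).$$

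Write $v_l(t)=-\eta_lg_l(p(t))+\zeta_l(t)$, and let $\|\cdot\|_t$ be the $\ell^2$ norm over times $0,\dots,t$. The initial state and the tails of the impulse responses contribute exponentially decaying terms to $\zeta$. So (10) and Young's convolution inequality give

$$\|\zeta\|_t\le\kappa_0+\kappa_1\|\delta\|_t ,$$

where $\kappa_0$ does not depend on $t$, and $\kappa_1$ depends only on the network.

The projection in A2 gives $\delta_l^2\le\gamma v_l\delta_l$. Hence $g_l\delta_l\le2|\zeta_l\delta_l|-2\delta_l^2/(3\gamma)$. Summing the inequality $D(p+\delta)\le D(p)+g(p)^T\delta+\Lambda|\delta|^2/2$ over time, we obtain

$$D(p(t+1))-D(p(0))\le2\kappa_0\|\delta\|_t-\Big(\frac2{3\gamma}-\frac\Lambda2-2\kappa_1\Big)\|\delta\|_t^2 .$$

Take $\gamma$ small enough that the bracket is positive. This threshold does not depend on the filters. Since $\sum_{s\in S(l)}\min I_s<c_l$, the function $D$ is bounded below and has bounded sublevel sets in $p\ge0$. Therefore $\delta,\zeta\in\ell^2$ and $p(t)$ is bounded.

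Every limit point satisfies $p_l=[p_l-\gamma\eta_lg_l(p)]^+$ for all $l$, and so is dual optimal. By nondegeneracy the dual optimum is unique. Hence $p(t)\to p^*$.

*Step 2: some such filters are deadbeat.* Take $h_l=1$ at links with spare capacity. On the bottleneck links let

$$N^\circ=\gamma^{-1}(1-w)I+wA .$$

A subscript $[k]$ denotes a leading $k\times k$ block.

For small $\gamma$ each $N^\circ_{[k]}$ is nonsingular on $|w|\le1$. Indeed, a unit null vector $y$ would give $1-w=-\gamma\,y^*wA_{[k]}(w)y$. Then $w=1+O(\gamma)$, so the right side has negative real part because $A_{[k]}(1)$ is positive definite. This is impossible for $|w|\le1$.

Fix such a $\gamma$, and an $r>1$ for which these blocks are nonsingular on $|w|\le r$. The functions $\rho_k^\circ=\det N^\circ_{[k-1]}/\det N^\circ_{[k]}$ are analytic and nonzero on a neighborhood of this disc. Approximate them uniformly on the disc by real polynomials $\rho_k$ with $\rho_k(1)=\rho_k^\circ(1)$.

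Let $N$ have the off-diagonal entries of $N^\circ$. Let $\phi_k$ be the part of row $k$ left of the diagonal, and $\psi_k$ the part of column $k$ above it. With $G=N_{[k-1]}^{-1}$, define successively $N_{kk}=1/\rho_k+\phi_kG\psi_k$. Then

$$N_{[k]}^{-1}=\begin{bmatrix}G+\rho_kG\psi_k\phi_kG&-\rho_kG\psi_k\\-\rho_k\phi_kG&\rho_k\end{bmatrix},$$

so $N^{-1}$ is polynomial by induction. The same recursion with $\rho_k^\circ$ produces $N^\circ$. Hence $N(1)=A(1)$, and $N\to N^\circ$ uniformly on the disc as $\rho\to\rho^\circ$.

Define $h_k$ by

$$\frac1{h_k}=\frac{\gamma\,(N_{kk}-wA_{kk})}{1-w}.$$

The numerator vanishes at $w=1$, so the right side is analytic on the disc. It tends to $1$ uniformly on $|w|=r$, and hence inside by the maximum principle. By Cauchy's estimates, $h_k$ is stable and satisfies (10) once the approximation is close enough. The linearization of A2 is $C_k=\gamma wh_k/(1-w)$, whose response is the polynomial $Q=wN^{-1}$.

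*Step 3: the end of the trajectory.* Realize each filter by its difference equation in lowest terms. Since $p(t)\to p^*$, for all large $t$ the links with spare capacity have price zero, the other projections are inactive, and the rates are interior.

Let $\epsilon=e+A\tilde p$ be the linearization error. Then $(b+aA)\tilde p=a\epsilon$ for large $t$. By Lemma 1(b) the matrix $b+aA$ has a polynomial inverse, so $\tilde p=Q(w)\epsilon$ for large $t$.

For quadratic utilities $\epsilon$ vanishes eventually, and so does $\tilde p$. In general $\epsilon(t)=o(\max_{0\le\tau\le\bar d}|\tilde p(t-\tau)|)$. Since $Q(0)=0$,

$$|\tilde p(t)|=o\Big(\max_{1\le\tau\le\bar d+\deg Q}|\tilde p(t-\tau)|\Big).$$

This implies decay faster than any geometric rate. ■

### G. Proof of Theorem 5

We follow Appendix B. For almost every $\Theta$, its entries are algebraically independent over the countable field generated by the coefficients of $P_0$. Let $\partial_{ij}$ be a derivation of $\mathbb R(w)$ that extends $\partial/\partial\Theta_{ij}$ and annihilates that field and $w$. We use those with $(i,j)$ in the band $-m<j-i\le m$, which contains the diagonal blocks.

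Take left and right coprime polynomial factorizations $C_l=b_l^{-1}a_l=\hat a_l\hat b_l^{-1}$. Then $a_l(0)=\hat a_l(0)=0$, and $\det\hat a_l$ is a constant multiple of $\det a_l$ [26]. These determinants are nonzero because $Q(1)$ is invertible.

Let $\chi_P$, of degree $n$, be the pole polynomial of $P$. The closed-loop characteristic polynomial is $\chi_P\det(b+aP)$, which by assumption is a nonzero constant $\chi$. So $Z=Q^{-1}=a^{-1}b+P$ satisfies

$$\det Z=\frac{\chi}{\chi_P\prod_l\det a_l},\qquad Z(1)=P_0(1)+\Theta .$$

Let $J=\det(\partial_{ij}Z_{i'j'})$, where both index pairs range over the $Lm^2$ positions in the diagonal blocks. Then $J(1)=1$. For each of these derivations, the $l$th diagonal block of $\partial Z$ is $a_l^{-1}X\hat a_l^{-1}$, where

$$X=(\partial b_l)\hat a_l-(\partial a_l)\hat b_l+a_l(\partial\Theta^{(l)})\hat a_l$$

and $\Theta^{(l)}$ is the $l$th diagonal block of $\Theta$. The matrix $X$ is polynomial and divisible by $w$. The linear map $X\mapsto a_l^{-1}X\hat a_l^{-1}$ has determinant $(\det a_l\det\hat a_l)^{-m}$. Hence

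$$J/(\det Z)^{2m}\ \text{ is a nonzero polynomial divisible by }w^{Lm^2}\chi_P^{2m}. \tag{11}$$

For $(i,j)$ in the band, let $f_{ij}$ be the determinant of the largest square submatrix of $Z$ with consecutive rows and columns and lower right corner $(i,j)$. It is nonzero at $w=1$ by algebraic independence.

Our derivations annihilate the entries of $Z$ outside the band. On band entries outside the diagonal blocks they act as coordinate derivatives. In lexicographic order, the Jacobian matrix of the $f_{ij}$ with respect to the band entries is triangular, with diagonal entries $f_{i-1,j-1}$ (empty minors equal $1$). Therefore $\Omega=\det(\partial f/f)$ telescopes along each of the $2m$ diagonals:

$$\Omega=\pm J\Big/\prod_{k=1-m}^{m}f^{(k)},$$

where $f^{(k)}$ is the last minor on the diagonal $j-i=k$.

The minor $f^{(k)}$ has order $mL-|k|$. So $f^{(k)}=\pm R_k\det Z$ for a minor $R_k$ of $Q$ of order $|k|$, and

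$$\Omega\prod_kR_k=\pm J/(\det Z)^{2m}.$$

Since $\sum_k|k|=m^2$, (6) and (11) give $m^2T\ge Lm^2+2mn$. ■
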